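\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}

\title{Data Debugging for Multi-Epoch Hinge-Loss SGD is as Hard as\\ Small-Space Witness Search, Even in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data debugging looks for training samples whose deletion makes the retrained model classify a test point correctly. Guo, Chen, Fu and Miao proved this NP-hard for SGD-trained linear classifiers, and proposed constraint solvers and randomization as ways to improve on trying all $2^N$ subsets of the $N$ samples. We identify the best possible exponent with that of a generic search problem. Let $\omega^*\le1$ be the worst-case exponent of searching for an $n$-bit witness, over all verifiers that use polynomial time, $O(n\log n)$ space and an instance of $O(n^2\log n)$ bits. Consider SGD with a given initial parameter, any constant learning rate, polynomially many epochs and data of $O(N\log N)$ bits per entry. We prove the following for every hinge-like loss.
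(1) In every fixed dimension $d\ge2$, with the training order given in the input, the exponent of data debugging is exactly $\omega^*$.
(2) For $d\ge4$, this remains true on instances that have the same answer under all training orders.
(3) If at most $\rho N$ samples may be deleted, where $\rho\le1/2$, the exponent is exactly $h(\rho)\omega^*$, with $h$ the binary entropy.
These equalities are unconditional and hold for both deterministic and randomized algorithms. The lower bounds also hold for the logistic loss. Hence brute force has the optimal exponent unless it can be beaten for all such verifiers at once. Whether $\omega^*=1$ is open.
\end{abstract}

\section{Introduction}

When a trained model makes a wrong prediction, one would like to know which training samples to remove in order to correct it. Practical methods rank the samples by an estimate of their influence and delete greedily \cite{koh,hara,yang}, which can fail when samples interact \cite{hu}. The reliable alternative is to retrain on each of the $2^N$ subsets of the $N$ samples.

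Guo, Chen, Fu and Miao \cite{guo} formalized the task as the problem \textsc{Debuggable}. For linear classifiers trained by stochastic gradient descent (SGD), they proved NP-hardness in two settings. The first allows every training order, but designs the loss and lets the dimension grow. The second uses a hinge-like loss in the plane, with an adversarial order. They suggested that constraint solvers and randomized algorithms might still do better than brute force. This raises a quantitative question.

\begin{problem}\label{prob}
Can \textsc{Debuggable} be solved in time $(2-\varepsilon)^N$, for some $\varepsilon>0$, up to a factor polynomial in the cost of one training run?
\end{problem}

The reductions of \cite{guo} give no reason to doubt this. One starts from \textsc{Subset Sum}, and its instances can be solved in about $2^{N/2}$ steps \cite{hs}. The other starts from \textsc{1-in-3 SAT}, and its instances can be solved in $2^{o(N)}$ steps by the recent algorithms that refute the Exponential Time Hypothesis (ETH) \cite{openai,anthropic}. Those algorithms also remove the usual basis for a negative answer, which is a reduction from $k$-SAT.

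We therefore compare data debugging with a much broader search problem. Call a verifier of $n$-bit witnesses \emph{compact} if it reads an instance of $O(n^2\log n)$ bits, runs in polynomial time, and uses $O(n\log n)$ work space.

\begin{problem}[\textsc{Witness}$_V$]
Given $n$ and an instance $I$, does the compact verifier $V$ accept some witness $\nu\in\{0,1\}^n$?
\end{problem}

Examples are satisfiability of CNFs, formulas and branching programs of size $O(n^2)$, and preimage or key search for any function computable in polynomial time and $O(n\log n)$ space. Let $\omega^*\le1$ be the supremum over $V$ of the exponent of \textsc{Witness}$_V$. If $\omega^*<1$, then a single $\delta>0$ gives $O(2^{(1-\delta)n})$-time algorithms for all of these problems. We know of no such result. It does not follow from the failure of ETH by the Cook--Levin reduction, because the verifier may run for $n^{100}$ steps.

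We show that the exponent of data debugging equals $\omega^*$. An NP-hardness proof may spend any polynomial number of samples. Here we can spend one sample per witness bit and only $\varepsilon n$ further samples on the whole verifier, and each of these may itself be deleted. Our contributions are as follows (see Table~\ref{tab}).

\begin{itemize}
\item In dimension $4$, any compact verifier can be encoded by $(1+\varepsilon)n$ samples trained for polynomially many epochs. The encoding works under all training orders, even orders that change between epochs. The loss may be any hinge-like loss or the logistic loss.
\item For one suitably chosen order, dimension $2$ suffices.
\item For hinge-like losses, fixed dimension, polynomially many epochs and $O(N\log N)$-bit entries, there is a converse. In this range, Problem~\ref{prob} has a positive answer for $d\ge2$ if and only if $\omega^*<1$. The same argument determines the exponent under a deletion budget.
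\end{itemize}

Two short observations mark the limits of these results. The standard hinge loss is easy in dimension $1$ for any number of epochs. With a single epoch, brute force can be beaten in every dimension.

\begin{table}[ht]
\centering
\caption{Exponent $\omega$ of the running time $2^{\omega N}$. In the last three rows, entries have $O(N\log N)$ bits.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Loss function & Dimension & Epochs & Training order & Exponent\\
\midrule
Hinge-like, $\beta>0$ & $1$ & polynomial & given & $0$\\
Hinge-like & any & $1$ & given & $<1$\\
Hinge-like & fixed, $\ge2$ & polynomial & adversarial & $=\omega^*$\\
Hinge-like & fixed, $\ge4$ & polynomial & every order & $=\omega^*$\\
Logistic & \multicolumn{3}{c}{as in either of the two rows above} & $\ge\omega^*$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The closest work is \cite{guo}. We borrow its device of making a sample indispensable by giving it a share of the progress needed in the test direction. Related hardness results concern deletions in least squares \cite{mr} and label changes for linear classifiers \cite{poison}. We are not aware of an earlier result that determines the exponent of data debugging in the number of samples.

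Chatziafratis, Roughgarden and Wang \cite{crw} showed that online gradient descent for soft-margin SVMs can simulate space-bounded computation. There the dimension and the training set grow with the simulated circuit, the order is prescribed, and no sample is deleted. Our intermediate programs are a variant of Minsky's counter machines \cite{minsky}. The two arcs in Section~\ref{sec:any} are modeled on the three-dimensional point sets with many double-normal pairs of Pach and Swanepoel \cite{ps}.

Reductions that preserve the base of an exponential running time were studied systematically by Cygan et al.\ \cite{cygan}, and generic improvements to exhaustive search by Williams \cite{williams}. For hardness assumptions after ETH, see \cite{sh}.

\section{Preliminaries and Problem Definition}

\textbf{Classifiers and training data.} A parameter $\w\in\mathbb R^d$ predicts $1$ on $\mathbf x$ if $\ip{\w}{\mathbf x}\ge0$, and $-1$ otherwise. The training data $T$ is a multiset of $N$ samples $(\mathbf x,y)$. Training depends only on $\z=y\mathbf x$, so we identify a sample with $\z$ and call $\ip{\z}{\w}$ its \emph{margin}. Likewise $\z_{\rm test}=y_{\rm test}\mathbf x_{\rm test}$.

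\textbf{Loss functions.} A \emph{hinge-like} loss is $\mathcal L(t)=\alpha\max\{0,\beta-t\}$ with rational $\alpha>0$ and $\beta$, where we set $\mathcal L'(\beta)=0$. A loss is \emph{admissible} if there are rational $\alpha,C>0$ with
\begin{equation}\label{adm}
\bigl|\mathcal L'(t)+\alpha\,\mathbf 1[t<0]\bigr|\le C/|t|\qquad\text{whenever }|t|\ge C.
\end{equation}
All hinge-like losses are admissible, and so is the logistic loss $\ln(1+e^{-t})$.

\textbf{Stochastic gradient descent.} Throughout, the loss and a rational learning rate $\eta>0$ are fixed. Starting from $\w^{(0)}$, a visit to $\z$ performs $\w\leftarrow\w-\eta\mathcal L'(\ip{\z}{\w})\z$. Training lasts $E$ epochs, each of which visits every retained sample once. This is the model of \cite{guo} with stopping threshold zero. A \emph{repair} is a set $T'\subseteq T$ such that training on $T'$ predicts $y_{\rm test}$ on $\mathbf x_{\rm test}$.

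\textbf{Problem definition.} For constants $d$ and $c$ we study the following problem.

\begin{mdframed}
\textsc{Debuggable}$(d,c)$

\textbf{Input:} An ordered list $T$ of $N$ samples in dimension $d$, an initial parameter, a test instance, and $E\le N^c$. All entries are integers of at most $cN\log N$ bits.

\textbf{Output:} Whether a repair exists when every epoch follows the listed order.
\end{mdframed}

\textbf{Verifiers and exponents.} A \emph{compact verifier} is a deterministic multitape Turing machine $V$ with a constant $c$ and the following property. Given $\nu\in\{0,1\}^n$, $n\ge2$, and $I$ with $|I|\le cn^2\log n$ on read-only tapes, it outputs $V(I,\nu)\in\{0,1\}$ within $n^c$ steps and $cn\log n$ work cells.

The \emph{exponent} of \textsc{Witness}$_V$ is the infimum of all $\omega$ for which it can be solved in time $O(2^{\omega n})$. Exponents of debugging problems are defined with $N$ in place of $n$. Put
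\[
\omega^*=\sup_V\ \text{exponent of \textsc{Witness}}_V,\qquad
\omega_d=\sup_c\ \text{exponent of \textsc{Debuggable}}(d,c).
\]
Our reductions are deterministic and many-one. All results therefore hold both for deterministic exponents and for bounded-error randomized exponents.

\textbf{Encodings.} Suppose that $T$ consists of $n$ \emph{witness samples} and some \emph{control samples}. Let $\nu(T')\in\{0,1\}^n$ record which witness samples lie in $T'$. A debugging instance \emph{encodes} $(V,I,n)$ if
\begin{enumerate}
\item[(E1)] every repair $T'$ satisfies $V(I,\nu(T'))=1$, and
\item[(E2)] every $T'$ that contains all control samples and satisfies $V(I,\nu(T'))=1$ is a repair.
\end{enumerate}

\section{Results for Unfixed Training Orders}\label{sec:any}

In this section the order of each epoch is arbitrary. It may be random, and it may depend on the retained set.

\begin{theorem}\label{thm:four}
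Fix an admissible loss, a compact verifier $V$ and $\varepsilon>0$. For all large $n$, one can compute from $(I,n)$ in polynomial time a debugging instance in dimension $4$ that encodes $(V,I,n)$ under all training orders. It has at most $(1+\varepsilon)n$ samples, $n^{O(1)}$ epochs, and integer entries of $O(n\log n)$ bits.
\end{theorem}

We give the construction here and verify it in Appendix~\ref{app:a}. It uses two lemmas, proved in the same appendix, which we will need again in the plane.

\textbf{Register programs.} A \emph{program} has two integer registers $u=(u_1,u_2)$, working states $1,\dots,p$, and a halting state $0$. A working state $q$ has a register index $\lambda(q)\in\{1,2\}$ and a threshold $\theta_q\in\mathbb Z+\frac12$. It takes its \emph{low} branch if $u_{\lambda(q)}<\theta_q$, and its \emph{high} branch otherwise. Each branch adds a fixed $\Delta\in\mathbb Z^2$ to $u$ and moves to a fixed state $q'$. Execution starts in state $1$. We require the registers to alternate: $\lambda(0)=\lambda(1)=1$, and $\lambda(q')=3-\lambda(q)$ on every branch.

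\begin{lemma}\label{lem:prog}
Fix a compact verifier $V$ and $\varepsilon>0$. For all large $n$, one can compute from $(I,n)$ in polynomial time a program with $p\le\varepsilon n$, positive integers $a_0,\dots,a_n$, and integers $\tau=n^{O(1)}$ and $X=2^{O(n\log n)}$ with the following property. For every $m\in\{0,1,2\}^n$, the program started with
\[
u_1=u_2=a_0-\textstyle\sum_i m_ia_i
\]
halts within $\tau$ steps with $u=(0,V(I,\nu))$, where $\nu_i=\min\{m_i,1\}$. All $a_i$, thresholds, increments and register values have absolute value at most $X$.
\end{lemma}

\textbf{Perceptron runs.} In a \emph{perceptron run}, a visited sample $\z$ \emph{fires}, meaning that $\w\leftarrow\w+\z$, if its margin is negative. It does nothing if its margin is positive, and it may do either at margin zero.

\begin{lemma}\label{lem:transfer}
Fix $d$ and an admissible loss. Take $N$ nonzero samples, a nonzero test vector and an initial parameter, all with integer entries bounded by $Z$, and a number of epochs $E$. One can compute in polynomial time an SGD instance with $N$ corresponding samples and integer entries of $O(\log(2ZNE))$ bits that has the following property. For every retained set and all orders, there is a perceptron run with that set and those orders whose final test margin, if nonzero, has the same sign as the final test margin of SGD.
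\end{lemma}

It thus suffices to build instances on which every perceptron run ends with a nonzero test margin whose sign obeys (E1) and (E2).

\textbf{The reduction.} Take the program of Lemma~\ref{lem:prog}, and put $E=3\tau+2$, $W=4X+p$ and $Q=pW+1$. We first work with \emph{affine rules} acting on a position $\xi\in\mathbb R^3$. A rule has a step $\dd$ and a margin $\mu(\xi)=\ip{\dd}{\xi}+b$, and it adds $\dd$ to $\xi$ when $\mu(\xi)<0$. The fourth coordinate will supply the constants $b$.

\underline{The anchors.} For a large integer $L$ and integers $|i|<Q$, define two arcs of points
\[
A_{1,i}=(2iL,\ 0,\ i^2-L^2),\qquad A_{2,i}=(0,\ 2iL,\ L^2-i^2).
\]
State $q$ with registers $u$ is represented by the position $A_{3-\lambda(q),q}+(u,0)$.

\underline{The program rules.} Consider a branch from $q$ to $q'$ with increment $\Delta$, and let $\lambda=\lambda(q)$. Put $j=qW$ for the low branch and $j=-qW$ for the high branch. The branch follows the path
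\[
P_0=A_{3-\lambda,q},\qquad P_1=A_{\lambda,j},\qquad P_2=A_{3-\lambda,j},\qquad P_3=A_{\lambda,q'}
\]
by means of three rules, whose \emph{sources} are $P_0$, $P_1$ and $P_2$:
\begin{align*}
\dd&=P_1-P_0, & \mu(\xi)&=\ip{\dd}{\xi-P_0-\theta_q\e_\lambda};\\
\dd&=P_2-P_1, & \mu(\xi)&=\ip{\dd}{\xi-P_1}-L^2;\\
\dd&=P_3-P_2+(\Delta,0), & \mu(\xi)&=\ip{\dd}{\xi-P_2}-L^2.
\end{align*}

\underline{The clock and the witness rules.} The \emph{clock} has step $D=(-L^2,0,QL)$ and margin $\ip{D}{\xi}+L^4/2$. Witness rule $i$ has step $\dd=(-a_i,-a_i,0)$ and margin $\ip{\dd}{\xi}+a_iL^2/2$.

\underline{Initial position and test.} We start at $\xi^{(0)}=A_{2,1}-2D+(a_0,a_0,0)$. The test margin is
\[
\mu_{\rm test}(\xi)=L^2(\xi_3-L^2)+\xi_2-\tfrac12 .
\]

There are $n+6p+1$ rules. Each retained witness rule fires once or twice before the second firing of the clock. From then on, at most one rule has a negative margin at any time. The order therefore affects only the speed of the computation, and deleting a program rule can only stop it.

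\section{Results for Fixed Training Orders}\label{sec:fixed}

From now on, every epoch follows the order given in the input.

\subsection{The Easy Case}

The one-dimensional argument of \cite{guo} extends to any number of epochs.

\begin{theorem}
For a hinge-like loss with $\beta>0$ and $d=1$, one training run decides whether a repair exists.
\end{theorem}
\begin{proof}
The case $z_{\rm test}=0$ is trivial, so by symmetry let $z_{\rm test}>0$. Retain exactly the samples with $z>0$. Then $w$ never decreases. If every visit updates $w$, no subset ends with a larger value. Otherwise some visit has $zw\ge\beta>0$. In that case $w$ ends positive, and the retained set is a repair.
\end{proof}

For a single epoch we use a theorem of Impagliazzo, Lovett, Paturi and Schneider \cite{ilps}. It states that for each $c$ there is $\varepsilon>0$ such that feasibility of $cN$ linear inequalities over $\{0,1\}^N$ can be decided in time $2^{(1-\varepsilon)N}$ times a polynomial in the input length.

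\begin{theorem}\label{thm:one}
There is an absolute constant $\varepsilon_0>0$ such that, for hinge-like losses, $E=1$ and any dimension, the existence of a repair can be decided in time $2^{(1-\varepsilon_0)N}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Deleting a sample that makes no update does not change the run. So we may look for a repair in which every sample makes an update. For a sufficiently large $B$, the indicator vectors $s$ of such repairs are described by
\[
\Bigl\langle\z_i,\ \w^{(0)}+\alpha\eta\sum_{j<i}s_j\z_j\Bigr\rangle<\beta+B(1-s_i)\qquad(1\le i\le N)
\]
and one linear inequality for the test instance. After clearing denominators, these are $N+1$ weak linear inequalities.
\end{proof}

\subsection{The Hard Case}

\begin{theorem}\label{thm:two}
Fix an admissible loss, a compact verifier $V$ and $\varepsilon>0$. For all large $n$, one can compute from $(I,n)$ in polynomial time a debugging instance in dimension $2$, with a training order, that encodes $(V,I,n)$. It has at most $(1+\varepsilon)n$ samples, $n^{O(1)}$ epochs, and integer entries of $O(n\log n)$ bits.
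\end{theorem}

The two registers already occupy both coordinates, so none is left for detecting deletions. We use \emph{guard} samples, each of which must fire in every epoch for the parameter to travel far enough in the test direction. This travel is much larger than the register contents and would make them unreadable. We therefore move the outstanding distance from one register to the other twice per epoch, at a cost of $O(\log n)$ samples. The construction follows, and Appendix~\ref{app:b} verifies it.

\textbf{The reduction.} Take the program of Lemma~\ref{lem:prog} and put $E=\tau$. Let $k$ be the least positive integer with $2^k>E(2p+2k)$, and set
\[
J=2p+2k,\qquad Y=40pX,\qquad\gamma=4YEJ,\qquad\Gamma=14\gamma .
\]

\underline{The coordinates.} We will choose a large integer $F$ and then a much larger integer $\Theta$. Put $\Phi=F^2$. Write the parameter as $\w=(v,F(\sigma-\Theta))$, and write $[g,s]$ for the sample $(g,Fs)$. Firing $[g,s]$ adds $(g,s)$ to $(v,\sigma)$, and its margin is
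\begin{equation}\label{margin}
gv+\Phi s(\sigma-\Theta).
\end{equation}
The test vector is $(0,1)$, so the test margin has the sign of $\sigma-\Theta$. The registers are stored in
\[
r=(r_1,r_2)=(v+\sigma,\ v+2\sigma).
\]

\underline{The loop.} The \emph{code} of a configuration $(q,u)$ is $U=u+4Xq\,\e_{\lambda(q)}$. Each epoch executes a list of $J$ instructions, which consists of phase $1$ followed by phase $2$. Phase $\lambda$ has two parts.
\begin{enumerate}
\item \emph{Cleaning.} There is one instruction for each $i=k-1,\dots,0$. In phase $1$ it is ``if $r_1>(2^i-\frac12)\Gamma$, subtract $2^i\Gamma(1,1)$ from $r$''. In phase $2$ it is ``if $r_2<-(2^i-\frac12)\Gamma$, add $2^i\Gamma(1,1)$ to $r$''.
\item \emph{Dispatch.} There are two instructions for each working state $q$ with $\lambda(q)=\lambda$, in decreasing order of $q$. The first is ``if $r_\lambda>4Xq+\theta_q$, apply the high branch''. The second is ``if $r_\lambda>4Xq-X-\frac12$, apply the low branch''. Applying a branch with increment $\Delta$ and target $q'$ adds $\Delta-4Xq\,\e_\lambda+4Xq'\e_{3-\lambda}$ to $r$.
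\end{enumerate}
Whatever its outcome, each instruction also adds a \emph{drift} to $r$. The drift is $(0,\Gamma)$ in phase $1$ and $(-\Gamma,0)$ in phase $2$, so it raises $\sigma=r_2-r_1$ by $\Gamma$. In the coordinates $(v,\sigma)$, every instruction thus has the form
\begin{equation}\label{instr}
\text{if }v+\lambda\sigma>\theta\text{ add }(g^+,s^+),\text{ else add }(g^-,s^-),\qquad\text{with }|s^\pm-\Gamma|\le Y/4.
\end{equation}

\underline{The gadgets.} Let $\texttt{cmp}(g,\lambda,\theta)=[g,\ g(\lambda+\theta/\Theta)/\Phi]$. By \eqref{margin}, its margin is
\begin{equation}\label{cmp}
g\,\bigl(v-\lambda\Theta+\lambda\sigma-\theta+\theta\sigma/\Theta\bigr).
\end{equation}
For $\frac12\le\lambda\le\frac52$ and $s\ge7\gamma$, the gadget $\texttt{block}(\lambda,\theta,G;g,s)$ consists of these four samples, in this order.
\begin{center}
\begin{tabular}{lll}
\toprule
Name & Sample & Guard\\
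\midrule
leave & $[\lambda\Theta,\ \gamma]$ & yes\\
jump & $\texttt{cmp}(-G,\lambda,\theta+\lambda\gamma)$ & no\\
check & $\texttt{cmp}(2\Phi\gamma,\lambda,\theta+\lambda\gamma)$ & yes\\
return & $[g-\lambda\Theta-2\Phi\gamma,\ s-\gamma-2\lambda\gamma]$ & yes\\
\bottomrule
\end{tabular}
\end{center}
Put $G=\Phi Y$ and $\lambda'=\lambda+(s^+-s^-)/Y$. Instruction \eqref{instr} is implemented by the two blocks
\begin{equation}\label{blocks}
\texttt{block}(\lambda,\theta,G;\ 0,7\gamma),\qquad
\texttt{block}\bigl(\lambda',-\tfrac G2,\,G+g^+-g^-;\ G+g^+,\,s^++\lambda Y-7\gamma\bigr).
\end{equation}

\underline{Training data and initial parameter.} The order begins with the witness samples $\texttt{cmp}(-a_i,0,\Gamma(2EJ-1))$ for $1\le i\le n$. Next come the blocks of the $J$ instructions. The last sample is the \emph{trigger} $[2\Phi\Theta^2/\Gamma,\ \Theta-\frac12]$. This makes $n+16p+16k+1$ samples. The initial parameter is given by $r=(a_0+4X+\Gamma EJ,\ a_0)$.

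\medskip
The two encodings determine the exponent.

\begin{theorem}\label{thm:main}
For every hinge-like loss and every fixed $d\ge2$, we have $\omega_d=\omega^*$. For $d\ge4$, this remains true if the input is promised to have the same answer under all training orders. In both settings, $\omega_d\ge\omega^*$ for every admissible loss.
\end{theorem}
\begin{proof}
Fix $V$ and $\varepsilon$. After padding with zero coordinates, Theorem~\ref{thm:two} reduces \textsc{Witness}$_V$ to some \textsc{Debuggable}$(d,c)$ with $n\le N\le(1+\varepsilon)n$. Theorem~\ref{thm:four} does the same for the promise problem. Hence $\omega^*\le(1+\varepsilon)\omega_d$ for every $\varepsilon>0$.

Conversely, an instance of \textsc{Debuggable}$(d,c)$ has $O(N^2\log N)$ bits, and a subset of $T$ is an $N$-bit witness. For a hinge-like loss, every iterate is $\w^{(0)}$ plus $\alpha\eta$ times a sum of at most $NE$ samples. Training can therefore be simulated exactly in polynomial time and $O(N\log N)$ space. This is a compact verifier, so $\omega_d\le\omega^*$.
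\end{proof}

Often only a small part of the data may be deleted. Let $h$ be the binary entropy function.

\begin{corollary}
Fix a rational $\rho\in(0,\frac12]$ and allow only repairs that delete at most $\rho N$ samples. Then Theorem~\ref{thm:main} holds with $h(\rho)\omega^*$ in place of $\omega^*$. The lower bound holds even if every no-instance is promised to have no repair of any size.
\end{corollary}
\begin{proof}
A set of size $t$ has $2^{h(\rho)t+O(\log t)}$ subsets of size at most $\rho t$. Number them from $0$, first by size and then lexicographically. Sums of binomial coefficients convert between a subset and its number in polynomial time and $O(t)$ space. For the upper bound, use the number of the deleted set as the witness.

For the lower bound, choose $t=n/h(\rho)+O(\log n)$ so that there are at least $2^n$ such subsets. Let $V'$ accept a $t$-bit string if it has at most $\rho t$ zeros and the number of its zero set is an $n$-bit witness accepted by $V$. Then $V'$ is compact, and we encode it with $N\le(1+\varepsilon)t$ samples. If $V$ accepts a witness, (E2) gives a repair with at most $\rho t\le\rho N$ deletions. Otherwise (E1) excludes all repairs.
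\end{proof}

\textbf{Remarks.} For hinge-like losses, the instance length $O(n^2\log n)$ in Theorems~\ref{thm:four} and~\ref{thm:two} cannot be raised, even with arbitrary real entries. Fix the order and $E$. The family of repairs is determined by the signs of
\[
\Bigl\langle\z_i,\ \w^{(0)}+\alpha\eta\sum_jc_j\z_j\Bigr\rangle-\beta
\quad\text{and}\quad
\Bigl\langle\z_{\rm test},\ \w^{(0)}+\alpha\eta\sum_jc_j\z_j\Bigr\rangle,
\qquad c\in\{0,\dots,E\}^N,
\]
together with $y_{\rm test}$. These are $(N+1)(E+1)^N$ quadratic polynomials in $d(N+2)$ variables. By Warren's bound \cite{warren}, $m$ quadratic polynomials in $t\le m$ variables have $(O(m/t))^t$ sign vectors. For fixed $d$, $N=O(n)$ and $E=n^{O(1)}$, there are thus only $2^{O(n^2\log n)}$ families of repairs. On the other hand, the verifier that outputs the $\nu$-th bit of $I$ has $2^{|I|}$ different witness sets when $|I|\le2^n$.

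\section{Discussion and Conclusion}

For hinge-like losses in fixed dimension $d\ge2$, with polynomially many epochs and $O(N\log N)$-bit entries, Problem~\ref{prob} is equivalent to the question whether $\omega^*<1$. A constraint solver or randomized method that debugs all such planar instances in time $O(1.99^N)$ would invert every polynomial-time, linear-space function on $n$ bits in time $O(1.991^n)$. From dimension $4$ on, shuffling the data does not help. We do not prove that $\omega^*=1$, which would imply $\mathrm P\ne\mathrm{NP}$.

These are worst-case results. The instances use long numbers, large updates and a chosen initial parameter, so they leave room for fast algorithms under small step sizes. Three cases also remain open. The first is a constant number $E\ge2$ of epochs, where the argument of Theorem~\ref{thm:one} fails. The second is an order-independent encoding in dimension $2$ or $3$. The third is the exponent for $d=1$ and $\beta<0$, a case shown to be NP-hard in \cite{guo}.

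\appendix

\section{Detailed Proofs for Section \ref{sec:any}}\label{app:a}

\textbf{Notation.} Large parameters are chosen one after another. While a parameter is being chosen, $O(\cdot)$ hides a fixed polynomial in $n,p,E,X$ and the parameters chosen before it. Each parameter can then be taken to be a fixed polynomial in those quantities. Hence all of them have $O(n\log n)$ bits and can be computed in polynomial time.

\begin{proof}[Proof of Lemma \ref{lem:prog}]
Let $\ell=\lceil\delta n\rceil$, $b=2K\lceil\log n\rceil$ and $M=2^b$. The constant $\delta>0$ and the integer $K$ are fixed at the end.

\underline{An array machine.} The machine has $\Lambda=\kappa+2\ell$ cells with values in $\{0,\dots,M-1\}$. They form $\kappa$ counters, a memory of $\ell$ cells, and a buffer of $\ell$ cells. A fixed $\ell\times\ell$ table of $b$-bit words holds $I$. There are four kinds of instruction:
\begin{enumerate}
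\item[(a)] add $1$ or $-1$ to the first counter;
\item[(b)] branch on whether the first counter is zero;
\item[(c)] \emph{rearrange}: simultaneously give each cell either the value $0$ or the old value of a prescribed cell;
\item[(d)] \emph{fetch}: add row $j$ of the table to the buffer, where $j<\ell$ is the value of the first counter and the buffer has been cleared.
\end{enumerate}
Initially, four counters hold $n$, $|I|$, $\ell$ and $b$. The first $2n$ bits of the memory hold the two-bit numbers $3-m_i$, from which $\nu$ can be read. Everything else is zero.

Swapping counters is a rearrangement, so every counter can be incremented, decremented and tested. The usual counter subroutines \cite{minsky} then perform addition, multiplication and division with remainder on values below $M$. They also read or write a given bit of a word. Each takes $M^{O(1)}$ steps and a constant number of instructions and counters.

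A cyclic shift of the memory or of the buffer is also one rearrangement. To access cell $j$, shift $j$ times, copy to or from the first cell, and shift $\ell-j$ more times. Together with (d), this gives access to any bit of the memory or of $I$ by its address.

Keep the head positions of $V$ in counters, and interleave its work tapes in the rest of the memory. This simulates $V$ in $(nM)^{O(1)}$ steps, provided that the table and the memory are large enough and $M$ exceeds all addresses. At the end, clear all cells and leave through an accepting or a rejecting exit. Both $\kappa$ and the number of instructions depend only on $V$, and not on $n$, $\delta$ or $K$.

\underline{Two registers.} Number the cells $C_0,\dots,C_{\Lambda-1}$, with the first counter last. Between instructions we keep $u_1=\sum_iC_iM^i$ and $u_2=0$. Instruction (a) is one state that adds $\pm M^{\Lambda-1}$ to $u_1$. Instruction (b) is one state with threshold $M^{\Lambda-1}-\frac12$. Instruction (d) is a chain of $\ell$ states that finds the first $j$ with $u_1<(j+1)M^{\Lambda-1}-\frac12$ and adds row $j$ as a single constant.

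For (c), define a \emph{drain} of position $i$ in register $\lambda$ to be the following state. While $u_\lambda>M^i-\frac12$, it subtracts $M^i$ from $u_\lambda$ and adds a fixed constant to the other register. If all higher positions are zero, the number of repetitions is exactly the digit in position $i$. Drain positions $\Lambda-1,\dots,0$ of $u_1$. At position $i$, use the constant $\sum M^{i'}$, summed over the cells $i'$ that are to receive $C_i$. Then drain $u_2$ back into $u_1$, using the constant $M^i$ at position $i$. This takes $2\Lambda$ states and at most $2\Lambda M$ steps.

Let $a_0$ represent the initial array for $m=0$, and let $a_i$ be the place value of the $i$-th two-bit number. The program begins with $\Lambda$ drains that clear $u_2$. The accepting exit adds $1$ to $u_2$ before halting. To make the registers alternate, insert an idle state at the start and at most one on each branch. All values are bounded by $X=M^\Lambda$.

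For large $n$ we have $p\le c_V\ell$, where $c_V$ depends only on $V$. Take $\delta\le\varepsilon/(2c_V)$. Then take $K\ge2$ so large that $\ell^2b\ge|I|$ and that $\ell b$ bits hold the witness and the work tapes. Now $M=n^{O(1)}$ exceeds all addresses, the running time is $n^{O(1)}$, and $\log X=O(n\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $B=2Z+1$ and $\pi=(B^{-1},\dots,B^{-d})$. A nonzero integer vector $\z$ with entries bounded by $Z$ satisfies $B^{-d}\le|\ip{\z}{\pi}|<\frac12$, by uniqueness of balanced base-$B$ expansions. So for integer $\w$ we have $|\ip{\z}{\w+\pi}|\ge B^{-d}$, and the sign agrees with that of $\ip{\z}{\w}$ whenever the latter is nonzero. The perceptron started at $\w^{(0)}+\pi$ therefore meets no ties. Its iterates $\hat\w$ are the translates by $\pi$ of a perceptron run from $\w^{(0)}$.

Give SGD the samples $R\z$, the same test vector, and the initial parameter $\alpha\eta R(\w^{(0)}+\pi)$. Write its iterate as $\alpha\eta R(\hat\w+\mathbf f)$, so that $\mathbf f=0$ initially. As long as $\|\mathbf f\|_\infty\le B^{-d}/(2dZ)$, the SGD margin $t$ of a sample has the sign of $\ip{\z}{\hat\w}$ and satisfies $|t|\ge\alpha\eta R^2B^{-d}/2$. Once this is at least $C$, condition \eqref{adm} shows that one visit changes $\mathbf f$ by at most
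\[
\frac{CZ}{\alpha|t|}\le\frac{2CZB^d}{\alpha^2\eta R^2}
\]
in each coordinate. For $R$ a large enough polynomial in $Z$, $N$ and $E$, the bound on $\mathbf f$ thus persists through all $NE$ visits. The final test margins then have the same sign. Taking $R$ divisible by $B^d$ times the denominator of $\alpha\eta$ makes all entries integers.
\end{proof}

Call $A+(u,0)$ an \emph{anchored} position if $A$ is an anchor and $u\in\mathbb Z^2$ has $\|u\|_\infty\le X$. Call $A_{2,1}-\kappa D+(u,0)$ a \emph{waiting} position if $\kappa\in\{1,2\}$ and $\|u\|_\infty\le(nE+1)X$.

\begin{lemma}\label{lem:geom}
For large $L$ the following statements hold, and all margins in them have absolute value at least $1$.
\begin{enumerate}
\item At a waiting position, exactly the clock and the witness rules have negative margins.
\item At an anchored position, only program rules whose source is that anchor can have negative margins. The second and third rules of a branch always have negative margins at their sources. The first does so exactly when the program takes that branch.
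\end{enumerate}
\end{lemma}
\begin{proof}
Since $A_{2,j}-A_{1,i}=(-2iL,\,2jL,\,2L^2-i^2-j^2)$, we have
\begin{align*}
\ip{A_{2,j}-A_{1,i}}{A_{1,t}-A_{1,i}}&=-4i(t-i)L^2+2(t^2-i^2)L^2+O(1)=2(t-i)^2L^2+O(1),\\
\ip{A_{2,j}-A_{1,i}}{A_{2,t}-A_{1,i}}&=4L^4+O(L^2).
\end{align*}
The isometry $(\xi_1,\xi_2,\xi_3)\mapsto(\xi_2,\xi_1,-\xi_3)$ gives the same identities with the arcs exchanged.

\underline{Anchored positions.} The terms involving $u$, $\Delta$ or $\theta_q$ contribute $O(L)$ to the margin of a program rule. At an anchor other than its source, the margin is therefore at least $L^2-O(L)$. At its source, a second or third rule has margin $-L^2+O(L)$. A first rule has margin
\[
2qL\bigl(\pm W(u_\lambda-\theta_q)-u_{3-\lambda}\bigr)
\]
at its source, with the plus sign for the low branch. Since $W|u_\lambda-\theta_q|\ge W/2>2X$, this is negative exactly when the branch is taken. The clock has margin $L^4/2+O(L^3)$, and witness rule $i$ has margin $a_iL^2/2+O(L)$.

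\underline{Waiting positions.} The clock has margin $(\frac12-\kappa)L^4+O(L^3)$. Witness rule $i$ has margin $(\frac12-\kappa)a_iL^2+O(L)$. A program rule with source on arc $1$ has margin $4L^4+O(L^3)$. A program rule from arc $2$ to $A_{1,i}$ has step $\dd=(2iL+O(1),\,O(L),\,-2L^2+O(1))$. Its margin is
\[
-\kappa\ip{\dd}{D}+O(L^2)=2\kappa(Q+i)L^3+O(L^2),
\]
which is positive because $|i|<Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Apply Lemma~\ref{lem:prog} with $\varepsilon/7$, so that $n+6p+1\le(1+\varepsilon)n$ for large $n$. Since $W>p$, the intermediate anchors $P_1,P_2$ of all branches are distinct from each other and from the anchors of states. By Lemma~\ref{lem:geom}, at most one rule has a negative margin at an anchored position, and none does at the halting anchor $A_{2,0}$.

At $A_{2,0}+(u,0)$ the test margin is $u_2-\frac12$. Every other anchored position and every waiting position has $\xi_3\le L^2-1$ and $\xi_2=O(L)$. The test margin there is at most $-L^2+O(L)$.

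If the clock is deleted, only witness rules fire. The position remains a waiting position, and the test margin is negative.

If the clock is retained, it fires once in each of the first two epochs. Each retained witness rule fires in the first epoch, and fires in the second if it precedes the clock there. After the second firing of the clock, the position represents the initial configuration for some $m\in\{0,1,2\}^n$ with $\min\{m_i,1\}=\nu(T')_i$. From then on the run follows the program, with three firings per step, and stops for good if the rule it needs has been deleted. A positive test margin thus requires the program to have halted with output $1$. This proves (E1).

If all control rules are retained, each epoch after the second contains at least one firing until the program halts. Since $E=3\tau+2$, the run reaches the halting anchor. This proves (E2).

It remains to remove the constants. For a large integer $H$, replace each affine function $\ip{\dd}{\xi}+b$, including the test, by the vector $(\dd,b/H)\in\mathbb R^4$, and start at $(\xi^{(0)},H)$. The fourth coordinate of the parameter is always $H+O(1/H)$. Each margin therefore differs from its affine value by $O(1/H^2)$. All affine values met above have absolute value at least $\frac12$, so no sign changes. Multiplying all vectors by $2H$ makes them integral and preserves perceptron runs. Lemma~\ref{lem:transfer} completes the proof.
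\end{proof}

\section{Detailed Proofs for Section \ref{sec:fixed}}\label{app:b}

Fix a retained set $T'$ and let $\nu=\nu(T')$. The \emph{ideal computation} starts from the initial value of $r$, subtracts $\sum_i\nu_ia_i$ from both entries, and executes the list of instructions $E$ times. Every code that occurs satisfies $\|U\|_\infty\le(4p+1)X\le Y/8$.

\begin{lemma}\label{lem:ideal}
In the ideal computation, every compared value differs from its threshold by at least $\frac12$. After $e$ epochs, $0\le e\le E$,
\begin{equation}\label{vclock}
|v-2\Gamma(E-e)J|\le Y.
\end{equation}
At the end, $\sigma=V(I,\nu)$.
\end{lemma}
\begin{proof}
We maintain the invariant
\[
r=U+\Gamma(c_1,-c_2),
\]
where $U$ is the code of the current configuration and $c_1,c_2$ are integers whose sum is the number of instructions still to be executed. We also show that $c_{3-\lambda}=0$ at the start of phase $\lambda$. Initially $(c_1,c_2)=(EJ,0)$.

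At the start of phase $\lambda$ we thus have $0\le c_\lambda<2^k$. The drift in this phase lowers $c_{3-\lambda}$ by one and leaves $c_\lambda$ unchanged. Since $\|U\|_\infty<\Gamma/2-1$, cleaning instruction $i$ succeeds exactly when $c_\lambda\ge2^i$, and its compared value is at distance at least $1$ from the threshold. On success it moves $2^i$ from $c_\lambda$ to $c_{3-\lambda}$. After cleaning, $c_\lambda=0$, and this remains so for the rest of the phase.

During dispatch we therefore have $r_\lambda=U_\lambda$. This is an integer, and the thresholds lie in $\mathbb Z+\frac12$. If the current state $q$ is a working state, then $\lambda(q)=\lambda$ by alternation, so $r_\lambda=4Xq+u_\lambda$. The instructions of larger states fail, and the first instruction to succeed applies the correct branch of $q$. Afterwards $|r_\lambda|\le X$, which is below all dispatch thresholds. If the program has halted, all dispatch instructions fail for the same reason. So each phase performs one step until the program halts.

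After $e$ epochs, $(c_1,c_2)=((E-e)J,0)$. Since $v=2r_1-r_2$, this gives \eqref{vclock}. At the end, $r=U=(0,V(I,\nu))$, so $\sigma=V(I,\nu)$.
\end{proof}

In the next lemma, $O(\cdot)$ refers to the choice of $\Theta$.

\begin{lemma}\label{lem:block}
Suppose that a perceptron run enters $\texttt{block}(\lambda,\theta,G;g,s)$ with $v,\sigma=O(1)$. Put $\psi=v+\lambda\sigma-\theta$, and assume
\[
G\ge1,\qquad\lambda v\le\Phi\gamma-1,\qquad|\psi|\ge\tfrac14,\qquad\psi\le G-1.
\]
For large $\Theta$ the following statements hold.
\begin{enumerate}
\item If all four samples are retained, then all three guards fire.
\item If all three guards fire, then the block adds $(g,s)-\mathbf 1[\psi>0]\,(G,\lambda G/\Phi)$ to $(v,\sigma)$, up to an error $O(1/\Theta)$ in $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{margin}, the leave sample has margin $\Theta(\lambda v-\Phi\gamma)+O(1)<0$. It moves the state to $(v+\lambda\Theta,\sigma+\gamma)$. By \eqref{cmp}, the jump then has margin $-G\psi+O(1/\Theta)$. So the jump fires exactly when it is retained and $\psi>0$.

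If the jump fires, the check has margin $2\Phi\gamma(\psi-G-\lambda^2G/\Phi)+O(1/\Theta)<0$. Otherwise the check has margin $2\Phi\gamma\psi+O(1/\Theta)$. Its margin is thus positive if $\psi>0$ and the jump was deleted, and negative in all other cases. The return sample has margin $-\lambda^2\Theta^2+O(\Theta)<0$.

This proves the first statement. It also shows that, when all guards fire, the jump fires exactly when $\psi>0$. Summing the increments gives the second statement.
\end{proof}

\begin{lemma}\label{lem:follow}
Choose $F$ and then $\Theta$ large enough. Consider an initial part of a perceptron run that ends at the end of an instruction and in which the trigger has not fired. Suppose that every guard fires at each of its turns in this part, or that all control samples are retained. Then every guard fires at each of its turns, $v$ equals its ideal value, and $\sigma$ is within $\frac1{10}$ of its ideal value.
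\end{lemma}
\begin{proof}
We use induction along the run. By \eqref{cmp}, witness sample $i$ has margin $-a_i(v-\Gamma(2EJ-1))+O(1/\Theta)$. The bound \eqref{vclock} for $e=0$ holds for every $\nu$, and hence after any of the witness samples have fired. So every retained witness sample fires in the first epoch. By \eqref{vclock} for $e\ge1$, none fires later. Each firing subtracts $a_i$ from $v$ and changes $\sigma$ by $O(1/\Theta)$, which matches the ideal computation.

Now consider the blocks \eqref{blocks} of an instruction. On entry, $v$ and $\sigma$ are bounded independently of $F$ and $\Theta$, as are $\theta$ and $g^\pm$. By Lemma~\ref{lem:ideal}, the first block has $|\psi|\ge\frac12-\frac2{10}$, with the ideal sign. Since $G=\Phi Y$, Lemma~\ref{lem:block} applies to it for large $F$.

On entry to the second block, $\sigma$ is still bounded independently of $F$ and $\Theta$, and $v$ has not increased. If the first jump fired, the second block has $\psi=-G/2+O(1)$. Otherwise it has $\psi=G/2+O(1)$. Its jump has size $G+O(1)$. These three $O(1)$ terms do not depend on $F$ or $\Theta$, so Lemma~\ref{lem:block} applies again. Exactly one of the two jumps fires.

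If the first jump fires, the total increment is
\[
(G+g^+,\ s^++\lambda Y)-(G,\ \lambda Y)=(g^+,s^+).
\]
If the second jump fires, it is
\[
(G+g^+,\ s^++\lambda Y)-(G+g^+-g^-)\Bigl(1,\frac{\lambda'}{\Phi}\Bigr)
=\Bigl(g^-,\ s^--\frac{\lambda'(g^+-g^-)}{\Phi}\Bigr).
\]
Both formulas hold up to $O(1/\Theta)$ in $\sigma$. There are $EJ$ instructions in all, so large $F$ and $\Theta$ keep the accumulated error below $\frac1{10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Apply Lemma~\ref{lem:prog} with $\varepsilon/17$. Since $k=O(\log n)$, there are at most $(1+\varepsilon)n$ samples for large $n$. Consider any perceptron run on $T'$. Let $\sigma^\circ$ be its final value of $\sigma$ without the contribution of the trigger.

\underline{The trigger fires at most once.} Over the whole run, the other samples change $v$ by $O(\Theta)$ and $\sigma$ by $O(1)$. After one firing of the trigger, we therefore have $v=2\Phi\Theta^2/\Gamma+O(\Theta)$ and $\sigma-\Theta=O(1)$. By \eqref{margin}, the trigger and all leave samples have positive margins from then on. So the final test margin is negative if the trigger never fires, and equals $F(\sigma^\circ-\frac12)$ otherwise.

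\underline{Proof of (E1).} Each firing of a guard raises $\sigma$ by at least $\gamma-1$. The six guards of an instruction together raise it by $s^++\lambda Y+O(1/\Theta)\le\Gamma+3Y$. Jumps and witness samples lower it. Initially $\sigma=-4X-\Gamma EJ$. If some guard is deleted, or fails to fire in even one epoch, then
\[
\sigma^\circ\le-\Gamma EJ+EJ(\Gamma+3Y)-(\gamma-1)=1-YEJ<0,
\]
and the test margin is negative.

Otherwise all guards fire in all epochs. The leave samples then fire in the last epoch, so the trigger has not fired before its last turn. Lemmas~\ref{lem:ideal} and~\ref{lem:follow} give $|\sigma^\circ-V(I,\nu)|\le\frac1{10}$. In every case the test margin is nonzero, and it is positive only if $V(I,\nu)=1$.

\underline{Proof of (E2).} Suppose that all control samples are retained. Lemma~\ref{lem:follow} applies until the trigger fires. Until then, the margin of the trigger at the end of an epoch is
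\[
\Phi\Theta^2\,(2v/\Gamma-1)+O(\Theta).
\]
By \eqref{vclock}, this is positive at the end of epochs $1,\dots,E-1$ and negative at the end of epoch $E$. So the trigger fires at the very last visit. If $V(I,\nu)=1$, then $\sigma^\circ\ge\frac9{10}$, and the test margin is positive.

Finally, multiplying all vectors by $2\Gamma\Phi\Theta$ gives integer entries of $O(n\log n)$ bits and preserves perceptron runs. Lemma~\ref{lem:transfer} turns the result into the required SGD instance.
\end{proof}

\end{document}
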